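\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Learning the Anchor Points: Eigenvector Estimation When Only the
Ranks of the Betas Persist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Because betas drift, the leading eigenvector of a large covariance matrix is
usually estimated from a short window of returns. Gurdogan and Kercheval
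showed that a short window suffices if the rank order of the betas is known in
advance. We show that the order can be learned, even when the betas take new
values at every date.

We use a one-factor model with $p$ assets, $T$ dates, bounded positive betas,
bounded factor returns and independent residuals of bounded variance, all
bounds being known. The loss is the squared eigenvector error in real time,
weighted by the realized factor variance. If on average at most $\eps p^2$
pairs of betas change order per date, the minimax loss per date has exact order
\[
\frac{\log T}{T}+\sqrt{\eps}+p^{-2/3}.
\]
When the residuals have a known common variance and bounded fourth moments, a
polynomial-time estimator with learned anchor points attains this rate as
$p\to\infty$, up to logarithms.

For Gaussian residuals and $p\to\infty$ followed by $T\to\infty$, we also find
sharp constants. With residual variance $\delta^2$, the minimax total loss is
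asymptotic to $\delta^2\log T$ for constant betas, and to $2\delta^2\log T$ if
only their ranking is constant. In the second case every estimator in the span
of the returns and the constant vector, including PCA, GPS and dynamic MAPS,
has worst-case total loss of order at least $\sqrt T$.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper asks how much a long history of returns can tell us about today's
leading eigenvector when the betas do not stay still. A common answer is that
old returns are stale and should be discarded. That answer leads to the HL
regime, in which the number of assets tends to infinity and the sample size is
fixed. There the sample (PCA) eigenvector is inconsistent.

Goldberg, Papanicolaou and Shkolnik \cite{GPS} improved it by shrinkage toward
the constant vector, giving the GPS estimator. Gurdogan and Kercheval
\cite{GK} allowed shrinkage toward a subspace spanned by ``anchor points'',
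giving the MAPS estimator. Two of their theorems motivate our work. First, MAPS
is consistent if the assets can be sorted {\it a priori} into a growing number
of groups of increasing beta. Second, if beta changes between two blocks of
dates, the earlier PCA eigenvector is a useful anchor; this is ``dynamic
MAPS''. The first theorem needs information that, as they note, is available
only approximately. The second needs only returns, but leaves an error that
does not vanish.

Later work on eigenvector shrinkage \cite{GoK,GS,YJ,SHJ} treats James--Stein
formulas, several factors and proportional asymptotics, with loadings that are
fixed over the sample. Local PCA methods such as \cite{SW} allow loadings to
move, but smoothly. We assume instead that the {\em ranking} of the betas is
persistent, and allow their values to jump. For example, a sudden compression
of all betas toward one, of the kind studied in \cite{FP}, changes the
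eigenvector and leaves the ranking intact.

The closest mathematical results concern seriation, the estimation of a matrix
whose columns are monotone after one unknown permutation of the rows. For
sub-Gaussian noise, with all columns available at once, Flammarion, Mao and
Rigollet \cite{FMR} found the rate $1/T+p^{-2/3}$ up to logarithms. Pilliat,
Carpentier and Verzelen \cite{PCV} attained it in polynomial time, again up to
logarithms. In our problem the permutation moves, each column must be estimated
when it arrives, and the noise may have heavy tails. Moving permutations have
been studied with exact comparison queries \cite{AKMU}, which an investor does
not have.

\subsection{Mathematical setting and background}

At dates $t=1,\dots,T$ we observe the returns
\begin{equation}\label{eq:model}
R_t=\beta_tX_t+Z_t\in\bR^p .
\end{equation}
The betas $\beta_t\in\bR^p$, the factor return $X_t\in\bR$ and the residuals
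$Z_t$ are unobserved. With factor variance $\sigma^2$ and common residual
variance $\delta^2$, the covariance matrix at date $t$ is
$\Sigma_t=\sigma^2\beta_t\beta_t^\top+\delta^2I$. Its leading eigenvector is
$b_t=\beta_t/\|\beta_t\|$. We may have just one observation for each
$\Sigma_t$. Models in which beta is constant on blocks of dates are a special
case.

We write $\theta_t=\beta_tX_t$, $e=(1,\dots,1)$ and $q=e/\sqrt p$. A symbol
without its date denotes the whole $p\times T$ array, with the Euclidean norm.

\subsection{Our contributions}

In Theorem \ref{T1} we determine the minimax error, up to constant factors,
jointly in $p$, $T$ and the turnover $\eps$ of the ranking. The optimal
estimator needs neither the ranking nor $\eps$, and it tolerates small
departures from rank persistence.

Theorem \ref{T2} gives an explicit algorithm that learns its own anchor points.
It is optimal up to logarithms as $p\to\infty$.

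Theorem \ref{T3} shows that, for Gaussian residuals and $p\ge T^{3/2}$, order
preserving motion of the betas costs asymptotically a factor of exactly two,
compared with no motion at all.

Theorem \ref{T4} shows that past returns, and hence past PCA eigenvectors,
cannot replace the learned anchors. As $p\to\infty$ they give a worst-case
error of order at least $T^{-1/2}+\eps^{1/3}$, against the optimal
$T^{-1}\log T+\eps^{1/2}$.

These are statements about time averages in a one-factor model, and do not
bound the error at a specified date. The theorems are stated in Section
\ref{sec:main} and related to portfolios in Section \ref{sec:tracking}. Their
proofs are in Section \ref{sec:proofs}, with four supporting results proved in
Section \ref{sec:supp}.

\section{Main Theorems}\label{sec:main}

\subsection{Assumptions and Definitions}

Throughout, $p\ge8$ and $T\ge2$. The constants $a,V,\delta>0$ are known, and
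$M=a+V$. We treat $\beta$ and $X$ as unknown and non-random. If they are random
and independent of $Z$, the upper bounds apply conditionally on them.
\begin{enumerate}
\item[A1.] (Betas) Every entry of every $\beta_t$ lies in $[a,a+V]$.
\item[A2.] (Factor) $|X_t|\le1$ for all $t$.
\item[A3.] (Residuals) The entries of $Z$ are independent, with mean zero and
variance at most $\delta^2$.
\end{enumerate}
Theorem \ref{T2} and Section \ref{sec:tracking} also use
\begin{enumerate}
\item[A4.] (Moments) The entries of $Z$ have variance exactly $\delta^2$ and
fourth moments at most $\kappa$.
\end{enumerate}
``Gaussian residuals'' means independent $N(0,\delta^2)$ entries. The letters
$c,C$ denote positive constants that depend only on $a,V,\delta$, and on
$\kappa$ when A4 is assumed.

\begin{defn}
A {\em real-time estimator} is a sequence $h$ of unit vectors in which $h_t$
is a function of $R_1,\dots,R_t$. Its total loss is
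\[
\cL(h)=\sum_{t=1}^T\eta_t\big(1-(h_t,b_t)^2\big),
\qquad \eta_t=X_t^2\|\beta_t\|^2/p .
\]
\end{defn}

The weight $\eta_t$ is the realized factor variance per asset. If $|X_t|$ is
bounded away from zero and signs are chosen so that $(h_t,b_t)\ge0$, then
$\cL(h)$ is comparable to $\sum_t\|h_t-b_t\|^2$. The $t$th term of $p\cL(h)$ is
the squared distance from $\theta_t$ to the line through $h_t$. Therefore
\begin{equation}\label{eq:reduce}
\cL(h)\le\frac1p\sum_t\|\hat\theta_t-\theta_t\|^2
\quad\text{if } h_t=\hat\theta_t/\|\hat\theta_t\| ,
\end{equation}
where the zero vector is normalized to $q$.

\begin{defn}
A {\em ranking} of $\beta_t$ is a permutation $\pi_t$ of $\{1,\dots,p\}$ such
that $\pi_t(i)<\pi_t(j)$ implies $\beta_t(i)\le\beta_t(j)$. Let
$\inv(\pi,\rho)$ be Kendall's distance, the number of pairs that $\pi$ and
$\rho$ order differently. The {\em rank turnover} of $\beta$ is
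\[
\eps(\beta)=\min\frac1{Tp^2}\sum_{t=2}^T\inv(\pi_{t-1},\pi_t),
\]
where the minimum is over all choices of rankings.
\end{defn}

For two arrays we put $\Delta(\beta,\beta')=\|\beta-\beta'\|^2/(pT)$. For
Gaussian residuals we define the minimax risk
\[
\cR_{p,T}(\eps)=\inf_h\ \sup\big\{\bE\cL(h):\ \text{A1 and A2 hold},\
\eps(\beta)\le\eps\big\},
\]
with the infimum over real-time estimators.

\subsection{The minimax error under rank turnover}

\begin{thm}\label{T1}
(a) There is a real-time estimator $h$, depending only on $p,T,a,V,\delta$,
such that under A1--A3, for every array $\beta'$ satisfying A1,
\[
\frac1T\,\bE\cL(h)\le
C\Big(\frac{\log T}{T}+\sqrt{\eps(\beta')}+p^{-2/3}+\Delta(\beta,\beta')\Big).
\]
(b) For every $\eps\in[0,1]$,
\[
\frac1T\,\cR_{p,T}(\eps)\ge c\Big(\frac{\log T}{T}+\sqrt\eps+p^{-2/3}\Big).
\]
\end{thm}

With $\beta'=\beta$ the two bounds match. The three terms are the costs of
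learning the ranking, following its changes, and estimating the current values
of the betas. The freedom to choose $\beta'$ means that small fluctuations,
which may reverse many pairs, are charged only their mean square.

\subsection{The MAPS target with learned anchor points}

The estimator of Theorem \ref{T1} averages over exponentially many arrays. We
now describe one that can be computed.

Set $B^2=\delta^2+4M^2$ and $\lambda=1/(6B^2)$. Given a positive probability
vector $\omega$, numbers $g_k\in[-M,M]$ and an observation $y\in\bR$, let
\[
\bar g=\sum_k\omega_kg_k,\qquad d_k=g_k-\bar g,\qquad
x_k=\lambda d_k(y-\bar g).
\]
Define an updated probability vector $\cU(\omega,g,y)$ by
\begin{equation}\label{eq:update}
\cU_k=\frac{\omega_kF_k}{\sum_l\omega_lF_l},\qquad
F_k=1+x_k+x_k^2-\lambda^2B^2d_k^2 .
\end{equation}
Here $F_k>1/2$, because $\lambda^2B^2d_k^2\le1/36$. This rule will stand in for
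Bayes' rule when the law of the residuals is unknown.

Fix an integer $K$ with $2\le K\le(p/\log p)^{1/3}$. Let $[x]$ be the point of
the grid $\mathbb G=\{jM/K:|j|\le K\}$ nearest to $x$, with ties rounded up.
Put
\[
\Lambda=2\log K,\qquad
\zeta(u)=\frac{u-1/2}{\sqrt{u(1-u)+K^{-2}}}\quad(0\le u\le1).
\]
We maintain a $p\times K$ matrix $W_t$, starting with all entries of $W_1$
equal to $1/K$. Row $i$ expresses a belief about which of $K$ rank groups
contains asset $i$. The columns are the anchor points. Their span $L_t^K$
contains $q$. At date $t$ we do the following.
\begin{enumerate}
\item {\em Sort.} Compute $y_t=\proj_{L_t^K}(R_t)$. Partition the assets into
atoms according to the value of $[y_t(i)]$.
\item {\em Measure.} On each atom $A$, let $\mu_A$ be the average of $R_t(i)$,
clipped to $[-M,M]$. Let $s_A^2$ be the average of
$R_t(i)^2-\delta^2-\mu_A^2$, clipped to $[0,M^2]$.
\item {\em Spread.} Let $G$ be the quantile function of
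$[\mu_A+s_A\zeta(U)/\Lambda]$, where $A$ is drawn with probability $|A|/p$ and
$U$ is independent and uniform on $[0,1]$. Let
$g=(G(1/K),\dots,G(K/K))$ if $(R_t,q)\ge0$. Otherwise let $g$ be the same list
in reverse order.
\item {\em Update.} To obtain $W_{t+1}$, replace each row $\omega_i$ by the
vector with entries $(1-1/K)\,\cU_k(\omega_i,g,R_t(i))+K^{-2}$.
\end{enumerate}
Run this procedure separately for every admissible power of two $K$. Let $L_t$
be the span of $q$ and all the $L_t^K$, and set
\begin{equation}\label{eq:hhat}
\hat h_t=\proj_{L_t}(R_t)/\|\proj_{L_t}(R_t)\| .
\end{equation}
Up to sign, this is the MAPS shrinkage target of \cite{GK} for the subspace
$L_t$ and a window of one observation. It takes $O(p^{5/3})$ operations per
date and does not use $T$ or $\eps$.

\begin{thm}\label{T2}
Assume A1--A4. For every array $\beta'$ satisfying A1,
\[
\frac1T\,\bE\cL(\hat h)\le C\,r\log^2(2+1/r),\qquad
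r=\frac1T+\sqrt{\eps(\beta')}+\Big(\frac{\log p}{p}\Big)^{1/3}
+\Delta(\beta,\beta').
\]
\end{thm}

The dependence on $T$ and $\eps$ is optimal up to logarithms. The dependence on
$p$ falls short of Theorem \ref{T1}, and of \cite{PCV} for a fixed ranking
estimated in hindsight. We do not know whether $p^{-2/3}$ can be reached
efficiently in our setting.

The main idea is in step 3. To update beliefs about ranks one needs the
current cross-sectional distribution of the betas. Recovering it from $R_t$
alone is a deconvolution problem with logarithmic rates \cite{RW}. Step 3 uses
only two moments per atom, and produces a distribution whose error is slightly
{\em smaller} than the error of $y_t$. That small gain turns out to be enough.

\subsection{The price of moving betas}

Let $\cR^{\rm const}_{p,T}$ be the minimax risk for Gaussian residuals when the
supremum is restricted to $\beta_1=\dots=\beta_T$.

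\begin{thm}\label{T3}
As $T\to\infty$, uniformly in $p\ge T^{3/2}$,
\[
\cR^{\rm const}_{p,T}=(1+o(1))\,\delta^2\log T
\qquad\text{and}\qquad
\cR_{p,T}(0)=(2+o(1))\,\delta^2\log T .
\]
\end{thm}

The second class allows $\beta_t(i)=f_t(\pi(i))$ for an unknown permutation
$\pi$ and $T$ unrelated non-decreasing functions $f_t$ with values in
$[a,a+V]$. The factor two reflects the familiar difference between regular and
change-point problems. In $T$ dates one can distinguish about $\sqrt T$ values
of a constant beta, but about $T$ positions in a ranking.

\subsection{The limits of past returns as anchor points}

Consider estimators with $h_t\in\spn\{q,R_1,\dots,R_t\}$. They include PCA of
the returns with any window or time weights, GPS, and dynamic MAPS with any
number of earlier blocks. However its coefficients are chosen, such an
estimator has loss at least
\[
\cL^{\rm span}=\frac1p\sum_{t=1}^T
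\operatorname{dist}\big(\theta_t,\spn\{q,R_1,\dots,R_t\}\big)^2 .
\]
For Gaussian residuals, let $\cS_T(\eps)$ be the limit superior as
$p\to\infty$ of $\sup\bE\cL^{\rm span}$. The supremum is over $\beta,X$
satisfying A1, A2 and $\eps(\beta)\le\eps$.

\begin{thm}\label{T4}
(a) $\cS_T(0)=(1+o(1))\,V\delta\sqrt T$ as $T\to\infty$.

(b) $\cS_T(\eps)\ge c\,T\eps^{1/3}$ for all $T$ and all $\eps\in[0,1]$.
\end{thm}

\section{Tracking Error}\label{sec:tracking}

As in \cite{GK}, eigenvector error matters because it enters the tracking
error. Fix a date and drop its index. For a vector $v$ with mean entry
$\mu\ne0$ and dispersion $d^2(v)=\|v-\mu e\|^2/(p\mu^2)>0$, put
\[
w(v)=\frac1p\Big(e-\frac{v-\mu e}{\mu\,d^2(v)}\Big),
\qquad\text{so that}\qquad p\|w(v)\|^2=1+d^{-2}(v).
\]
This is the portfolio of least norm with $(w,e)=1$ and $(w,v)=0$. To leading
order in $p$ it is the minimum variance portfolio for betas $v$. Let $P$ be
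the projection on the learned subspace $L$, and set
\[
\hat w=w(\hat h),\qquad d^2=d^2(\beta),\qquad d_L^2=d^2(P\beta),\qquad
\mathcal T^2=(\hat w-w(\beta))^\top\Sigma\,(\hat w-w(\beta)).
\]

\begin{prop}
Assume A1--A4. Then $0\le d^2-d_L^2\le(1+d^2)(1-(\hat h,b)^2)$. Fix
$x_0,d_0>0$ and suppose $|X|\ge x_0$. On the event $d_L^2\ge d_0$, as
$p\to\infty$,
\[
p\,\mathcal T^2=\delta^2(d_L^{-2}-d^{-2})+\sigma^2\,\Xi+o_P(1),
\]
where $\Xi\ge0$ has mean $\delta^2(1+d_L^{-2})/X^2$ given the earlier returns.
\end{prop}

Thus, when the eigenvector error is small, the first term and the conditional
mean of the second are close to the values they would have if $L$ contained
$\beta$. The second term does not vanish even then.

\begin{proof}
Since $e\in L$, the vectors $\beta$ and $P\beta$ have the same mean, and
$d^2-d_L^2=(1+d^2)\|b-Pb\|^2$. The first claim follows because $\hat h\in L$.

The portfolio $w_L=w(P\beta)$ lies in $L$, so $(w_L,\beta)=0$. By Pythagoras,
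$p\|w_L-w(\beta)\|^2=d_L^{-2}-d^{-2}$. The subspace $L$ is independent of the
current residuals, so $\|PZ\|^2=O_P(p^{1/3})$. From $\hat w=w(P\beta+PZ/X)$ and
the formula for $w$ we get $\|\hat w-w_L\|=O_P(p^{-5/6})$. Finally
$\hat w\in L$ gives $(\hat w,R)=0$, whence
\[
X(\hat w,\beta)=-(\hat w,PZ)=-(w_L,Z)+O_P(p^{-2/3}).
\]
Take $\Xi=p(w_L,Z)^2/X^2$.
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:proofs}

\subsection{Oracle inequalities and a covering bound}

The three results below are proved in Section \ref{sec:supp}. The two lemmas
are versions of known tools. Lemma \ref{L:update} is in the spirit of
aggregation under moment conditions \cite{Aud}, with a quadratic factor of the
kind used in \cite{Cat}. Lemma \ref{L:gauss} is the mismatched form of
Duncan's identity \cite{Dun,Wei}. Applying such bounds to a prior on a net
follows \cite{YB}. The ingredient specific to rank turnover is Proposition
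\ref{P:cover}.

\begin{lem}\label{L:update}
In \eqref{eq:update}, let $y$ be random with mean $\vartheta\in[-M,M]$ and
variance at most $\delta^2$. Then for every $k$,
\[
\bE\log\frac{\cU_k}{\omega_k}\ge
\frac\lambda2\big[(\bar g-\vartheta)^2-(g_k-\vartheta)^2\big]
\qquad\text{and}\qquad
\Big|\log\frac{\cU_k}{\omega_k}\Big|\le C(1+|y|).
\]
\end{lem}

\begin{lem}\label{L:gauss}
Let the residuals be Gaussian, and let $\nu$ be a probability on a finite set
of $p\times T$ arrays. There are estimates $\hat\theta_t$, depending only on
$R_1,\dots,R_t$, such that for all $\theta$ and all $g$ in the set,
\[
\bE\|\hat\theta-\theta\|^2\le\|g-\theta\|^2+2\delta^2\log(1/\nu(g)).
\]
\end{lem}

\begin{prop}\label{P:cover}
There is a probability $\nu$ on a finite subset of $[-M,M]^{p\times T}$ with
the following property. If $\beta,X$ satisfy A1 and A2, and
$Q=1+T\sqrt{\eps(\beta)}+Tp^{-2/3}$, then some $g$ satisfies
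\[
\|g-\theta\|^2\le CpQ
\qquad\text{and}\qquad
\log(1/\nu(g))\le p\log T+CpQ .
\]
\end{prop}

\subsection{Proof of the upper bounds in Theorems \ref{T1} and \ref{T3}}

Read the entries of $R$ one at a time, date by date. Keep a probability vector
$\omega$ on the arrays of Proposition \ref{P:cover}, starting from $\nu$. At
entry $(i,t)$, let $\hat\theta_t(i)$ be the $\omega$-average of the numbers
$g_t(i)$. Then update $\omega$ by \eqref{eq:update}, using these numbers and
$y=R_t(i)$. The final weight of any array $g$ is at most one. Summing Lemma
\ref{L:update} over the entries, each time conditionally on the earlier ones,
therefore gives
\[
\bE\|\hat\theta-\theta\|^2\le\|g-\theta\|^2+(2/\lambda)\log(1/\nu(g)).
\]
Choose the $g$ that Proposition \ref{P:cover} assigns to $(\beta',X)$, with the
corresponding $Q$. Then $\|g-\theta\|^2\le CpQ+2pT\Delta(\beta,\beta')$, and
\eqref{eq:reduce} proves Theorem \ref{T1}(a).

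If $\eps(\beta)=0$ and $p\ge T^{3/2}$, then $Q\le2$. Lemma \ref{L:gauss} gives
$\cR_{p,T}(0)\le2\delta^2\log T+C$.

For constant betas, round each beta to a grid of mesh $T^{-1/2}$ and each
$X_t$ to a grid of mesh $p^{-1/2}$. The squared error in $\theta$ is at most
$C(p+T)$. The logarithm of the number of rounded arrays is at most
$\frac p2\log T+Cp+CT\log p$. Since $T\log p\le Cp$, Lemma \ref{L:gauss} with
uniform $\nu$ gives $\cR^{\rm const}_{p,T}\le\delta^2\log T+C$. \qed

\subsection{Proof of the lower bounds in Theorems \ref{T1} and \ref{T3}}

We take $X_t=1$ and put a prior on $\beta$. Let $\Omega_t$ be the covariance
matrix of $\theta_t$ given $R_1,\dots,R_t$. For any real-time estimator,
\begin{equation}\label{eq:bayes}
\bE\big[\|\theta_t\|^2-(h_t,\theta_t)^2\mid R_1,\dots,R_t\big]
\ge\tr\Omega_t-\|\Omega_t\|_{\rm op}.
\end{equation}
If the assets are independent and identically distributed under the prior,
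then $\Omega_t$ is diagonal with entries at most $V^2$. In that case
\begin{equation}\label{eq:iid}
\bE\cL(h)\ge\sum_t\bE\,\Omega_t(1,1)-TV^2/p .
\end{equation}

{\bf Constant betas.} Draw the betas independently from a smooth density on
$[a,a+V]$ that vanishes at the endpoints and has finite Fisher information $J$.
The van Trees inequality \cite{GL} gives
$\bE\,\Omega_t(1,1)\ge(t/\delta^2+J)^{-1}$. By \eqref{eq:iid},
$\cR^{\rm const}_{p,T}\ge\delta^2\log T-C$ for $p\ge T$.

{\bf A constant ranking.} Fix $\alpha\in(0,1)$ and $\gamma\in(0,V]$, and let
$n=\lfloor T^{1-\alpha}\rfloor$. Draw $u_1,\dots,u_p$ independently and
uniformly from $\{1,\dots,n\}$. Let $c_t$ cycle through $1,\dots,n-1$, and put
\[
\beta_t(i)=a+\gamma\,1\{u_i>c_t\}.
\]
Then $\eps(\beta)=0$. Each value of $c_t$ occurs at least
$\lfloor T^\alpha\rfloor$ times. So $u_1$ can be recovered from the returns of
asset 1 with error probability at most
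$n\exp(-\lfloor T^\alpha\rfloor\gamma^2/(8\delta^2))=o(1)$. By Fano's
inequality, the mutual information between $u_1$ and those returns is
$\mathcal I\ge(1-\alpha-o(1))\log T$.

Let $z_t$ be the probability that $u_1>c_t$ given the returns before date $t$.
The chain rule and the capacity bound for the Gaussian channel give
\[
\mathcal I\le\frac{\gamma^2}{2\delta^2}\sum_t\bE\,z_t(1-z_t).
\]
Let $\phi_0,\phi_1$ be the densities of $N(0,\delta^2)$ and
$N(\gamma,\delta^2)$, and let $\chi=\int\min(\phi_0,\phi_1)$. Given the returns
before date $t$, the mean of $\Omega_t(1,1)$ is
\[
\gamma^2z_t(1-z_t)\int\frac{\phi_0\phi_1}{z_t\phi_1+(1-z_t)\phi_0}
\ \ge\ \chi\gamma^2z_t(1-z_t).
\]
Hence $\bE\cL(h)\ge2\delta^2\chi\,\mathcal I-TV^2/p$. Since $\chi\to1$ as
$\gamma\to0$, and $\alpha$ is arbitrary,
\begin{equation}\label{eq:two}
\cR_{p,T}(0)\ge(2-o(1))\,\delta^2\log T\quad\text{uniformly in }p\ge T.
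\end{equation}
This completes the proof of Theorem \ref{T3}.

{\bf Fresh bits.} Suppose that at date $t$ there are $n\ge2$ disjoint groups of
$s$ assets each. On group $j$ let the beta be a known number plus
$V\xi_j/\sqrt s$, where the $\xi_j$ are independent fair bits, independent of
the past. Let all other betas be known. The nonzero eigenvalues
$v_1,\dots,v_n$ of $\Omega_t$ are then independent and positive, with a common
law depending only on $V$ and $\delta$. The right side of \eqref{eq:bayes} is
at least $\sum_{j\le n/2}\min(v_{2j-1},v_{2j})$. So this date contributes at
least $cn/p$ to $\bE\cL(h)$. We use this three times, always giving the
remaining assets beta $a+V$ and ranking them last in a fixed order.

First take $n=\lfloor p^{1/3}\rfloor$, $s=n^2$ and known numbers $a+V(j-1)/n$,
with new bits at each date. The ranking is constant, so
$\cR_{p,T}(0)\ge cTp^{-2/3}$.

Next take $n=\lfloor p\sqrt\eps\rfloor$, $s=1$ and known number $a$, again with
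new bits at each date. At most $n^2\le\eps p^2$ pairs change order per date.
Thus $\cR_{p,T}(\eps)\ge cT\sqrt\eps$ if $n\ge2$. If $n<2$, then
$\sqrt\eps\le2p^{-2/3}$ and the first bound gives the same conclusion.

Finally take $n=p$, $s=1$ and known number $a$, with bits drawn only once.
Date 1 gives $\cR_{p,T}(0)\ge c$.

It follows that $\cR_{p,T}(0)\ge c\log T$ in all cases. For bounded $T$ use the
third bound, for large $T\le p$ use \eqref{eq:two}, and for $T>p$ use the first
bound with $Tp^{-2/3}\ge T^{1/3}$. As $\cR_{p,T}(\eps)\ge\cR_{p,T}(0)$, Theorem
\ref{T1}(b) follows. \qed

\subsection{Proof of Theorem \ref{T2}}

The next lemma, proved in Section \ref{sec:supp}, explains the choice of
$\zeta$: this one function is well correlated with every increasing function.

\begin{lem}\label{L:spread}
Let $\xi$ be non-decreasing on $[0,1]$, with oscillation at most $2M$,
$\int\xi=0$ and $L^2$ norm $\bar s$. For every $s\in[0,M]$,
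\[
\int_0^1(\xi-s\zeta/\Lambda)^2\le(1-1/\Lambda)\,\bar s^2+(s-\bar s)^2+4M^2/K .
\]
\end{lem}

We also use Nemirovski's inequality \cite{DGVW}. For independent centered
random vectors $Y_1,\dots,Y_p$ in $\bR^N$, it states that
$\bE\|\sum_iY_i\|_\infty^2\le8\log(2N)\sum_i\bE\|Y_i\|_\infty^2$. Since
$K^3\log p\le p$, it implies
\begin{equation}\label{eq:max}
\bE\Big\|\frac1p\sum_iY_i\Big\|_\infty\le\frac CK
\quad\text{if }\log N\le CK\log p\text{ and }\bE\|Y_i\|_\infty^2\le C .
\end{equation}
Note also that $([x]-\vartheta)^2\le(x-\vartheta)^2+C/K$ for all real $x$ and
$|\vartheta|\le M$.

Fix $K$, and write
\[
|v|_p^2=\|v\|^2/p,\qquad \ell_t=\bE|y_t-\theta_t|_p^2,\qquad
\Delta_t=|\beta_t-\beta_t'|_p^2,\qquad \eps=\eps(\beta').
\]

{\bf Step 1: the moments are accurate.} Let $\bar\mu_A$ and $\bar s_A^2$ be the
mean and variance of the entries of $\theta_t$ on the atom $A$. Condition on
the past, which fixes $W_t$. We have $y_t=W_tv$ for some $v\in\bR^K$. The
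partition is determined by which of $2Kp$ fixed half-spaces contain $v$, so
there are at most $(2Kp+1)^K$ possible partitions. Each has at most $2K+1$
atoms.

Apply \eqref{eq:max} with one coordinate for each partition and each choice of
a sign on every atom. Do so first for the variables $\pm Z_t(i)$, and then for
$\pm(R_t(i)^2-\delta^2-\theta_t(i)^2)$, which are centered with bounded
variance by A4. Clipping can only reduce the errors. Since
$(s_A-\bar s_A)^2\le|s_A^2-\bar s_A^2|$ and $|\mu_A|,|\bar\mu_A|\le M$, we get
\begin{equation}\label{eq:moments}
\bE\sum_A\frac{|A|}p\big[(\mu_A-\bar\mu_A)^2+(s_A-\bar s_A)^2\big]\le\frac CK .
\end{equation}
Moreover $[y_t]$ is constant on atoms, so
\begin{equation}\label{eq:within}
\bE\sum_A\frac{|A|}p\,\bar s_A^2\le\bE\big|[y_t]-\theta_t\big|_p^2
\le\ell_t+\frac CK .
\end{equation}

{\bf Step 2: spreading gains a factor.} Let $f$ be the quantile function of the
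entries of $\theta_t$. Let $\bar\mu_A+\xi_A$ be the quantile function of the
entries in $A$. For $A$ and $U$ drawn as in the algorithm,
$\bar\mu_A+\xi_A(U)$ has quantile function $f$, and
$[\mu_A+s_A\zeta(U)/\Lambda]$ has quantile function $G$. Among all couplings of
two laws, the quantile coupling has the least mean squared difference. Using
$\int\zeta=0$, Lemma \ref{L:spread}, \eqref{eq:moments} and \eqref{eq:within},
we obtain
\begin{equation}\label{eq:gain}
\bE\int_0^1(G-f)^2\le(1-1/\Lambda)\,\ell_t+C/K .
\end{equation}

{\bf Step 3: the true rank groups predict well.} Let $\pi_t$ be rankings of
$\beta_t'$ attaining $\eps$, and put $u_t(i)=\pi_t(i)/p$. Define labels
$k_t(i)$ as follows. At date 1, and whenever $u_t(i)$ is at least $1/K$ away
from its value at the last reset, reset the label to $\lceil Ku_t(i)\rceil$.
Otherwise keep it. Then $|k_t(i)/K-u_t(i)|\le2/K$. Since
$\sum_i|\pi(i)-\rho(i)|\le2\inv(\pi,\rho)$, the total number of resets after
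date 1 is at most
\begin{equation}\label{eq:resets}
K\sum_{t\ge2}\sum_i|u_t(i)-u_{t-1}(i)|\le2K\eps Tp .
\end{equation}

Let $\theta^*$ consist of the entries of $\theta_t$, rearranged to increase
along $\pi_t$ if $(R_t,q)\ge0$ and to decrease otherwise. For
$u_t(i)-1/p<u<u_t(i)$, the entry $\theta^*(i)$ equals $f(u)$ in the first case
and $f(1-u)$ in the second. In both cases $g_{k_t(i)}$ is the value of $G$ at a
point within $4/K$ of that argument. Extend $G$ by constants outside $(0,1]$.
As $G$ is monotone and bounded, $\int_0^1(G(u+4/K)-G(u-4/K))\,du\le C/K$.
Writing $g\circ k_t$ for the vector with entries $g_{k_t(i)}$, we conclude that
\[
|g\circ k_t-\theta^*|_p^2\le\int_0^1(G-f)^2+C/K .
\]

If the chosen direction agrees with the sign of $X_t$, then $\theta^*$ and
$\beta_t'X_t$ are similarly ordered. The rearrangement inequality gives
$\|\theta^*-\beta_t'X_t\|\le\|\theta_t-\beta_t'X_t\|$, so
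$|\theta^*-\theta_t|_p^2\le4\Delta_t$. Otherwise $a|X_t|\le|\bar Z|$, where
$\bar Z$ is the average entry of $Z_t$. Then any two entries of $\theta_t$
differ by at most $V|\bar Z|/a$. Thus
$\bE|\theta^*-\theta_t|_p^2\le4\Delta_t+C/p$.

Now combine these bounds with \eqref{eq:gain} and the inequality
$(x+x')^2\le(1+\frac1{2\Lambda})x^2+(1+2\Lambda)x'^2$. The result is
\begin{equation}\label{eq:expert}
\bE|g\circ k_t-\theta_t|_p^2\le
\Big(1-\frac1{2\Lambda}\Big)\ell_t+\frac CK+C\Lambda\Delta_t .
\end{equation}

{\bf Step 4: error forces learning.} For $v\in\mathbb G^K$, and with $\omega_i$
the rows of $W_t$, put
\[
D_t(v)=\frac1p\sum_i\log
\frac{\cU_{k_t(i)}(\omega_i,v,R_t(i))}{W_t(i,k_t(i))}.
\]
By Lemma \ref{L:update}, the mean of $D_t(v)$ given the past is at least
\[
\frac\lambda2\big(|W_tv-\theta_t|_p^2-|v\circ k_t-\theta_t|_p^2\big).
\]
There are $(2K+1)^K$ vectors $v$. By \eqref{eq:max} and the second part of
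Lemma \ref{L:update}, the largest deviation of $D_t(v)$ from its conditional
mean has expectation at most $C/K$. We may therefore substitute the data
dependent vector $g$ at that cost. Since $W_tg\in L_t^K$,
\[
\bE|W_tg-\theta_t|_p^2\ge\bE|\proj_{L_t^K}(\theta_t)-\theta_t|_p^2
\ge\ell_t-\delta^2K/p .
\]
Together with \eqref{eq:expert}, this gives
\begin{equation}\label{eq:progress}
\bE D_t(g)\ge\frac{\lambda}{4\Lambda}\,\ell_t-\frac CK-C\Lambda\Delta_t .
\end{equation}

{\bf Step 5: there is little to learn.} The update step and
$\log(1-1/K)\ge-2/K$ imply
\[
\log W_{t+1}(i,k_{t+1}(i))\ge\log\cU_{k_t(i)}(\omega_i,g,R_t(i))
-\frac2K-2\log K\cdot1\{k_{t+1}(i)\ne k_t(i)\},
\]
where we put $k_{T+1}=k_T$. The entries of $W_1$ are $1/K$, and those of
$W_{T+1}$ are at most one. Summing and using \eqref{eq:resets}, we get
\[
\sum_tD_t(g)\le\log K+2T/K+4K\eps T\log K .
\]
Comparison with \eqref{eq:progress} yields
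\begin{equation}\label{eq:fixedK}
\frac1T\sum_t\ell_t\le
C\log^2K\,\Big(\frac1T+\frac1K+K\eps+\Delta(\beta,\beta')\Big).
\end{equation}

If $r>1/2$ the theorem is trivial, since $\cL\le M^2T$. Otherwise let $K$ be the
largest power of two not exceeding $1/r$. It is admissible, and
\eqref{eq:fixedK} is at most $Cr\log^2(1/r)$. The subspace $L_t$ contains
$L_t^K$, depends only on the past, and has dimension at most $2p^{1/3}$. Hence
\[
\bE|\proj_{L_t}(R_t)-\theta_t|_p^2\le\ell_t+2\delta^2p^{-2/3},
\]
and \eqref{eq:reduce} finishes the proof. \qed

\subsection{Proof of Theorem \ref{T4}}

Let $\Gamma$ be the $T\times T$ covariance matrix of
$(\theta_1(i),\dots,\theta_T(i))$ for a uniformly chosen asset $i$. By
compactness it suffices to consider sequences $p\to\infty$ along which $\Gamma$
converges. After centering and division by $p$, the inner products
$(R_s,R_t)$ and $(\theta_s,R_t)$ converge in probability to
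$\Gamma_{st}+\delta^21\{s=t\}$ and $\Gamma_{st}$.

Let $\xi\sim N(0,\Gamma)$, and let $Y_t$ be $\xi_t$ plus independent
$N(0,\delta^2)$ noise. Define $v_t$ by
$\delta^2v_t=\operatorname{Var}(\xi_t\mid Y_s,\,s<t)$. The least squares formula
and bounded convergence give
\begin{equation}\label{eq:kalman}
\bE\cL^{\rm span}\to\sum_t\operatorname{Var}(\xi_t\mid Y_s,\,s\le t)
=\delta^2\sum_t\frac{v_t}{1+v_t}.
\end{equation}
Factoring the determinant of the covariance of $Y$ into conditional variances,
\begin{equation}\label{eq:det}
\sum_t\log(1+v_t)=\log\det(I+\Gamma/\delta^2).
\end{equation}
Put $\tau=V\sqrt T/\delta$. Let $H_n$ be the $n\times n$ tridiagonal matrix with
diagonal entries $2$ and adjacent entries $-1$. Recall that $\det H_n=n+1$ and
$H_n^{-1}(u,v)=\min(u,v)-uv/(n+1)$.

{\bf Upper bound in (a).} Since $v/(1+v)\le\log(1+v)$, it is enough to bound
\eqref{eq:det} by $\tau$, for each finite $p$, when $\tau\ge1$. For a constant
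ranking $\pi$ we can write
\[
\theta_t(i)=\text{const}+\sum_{u=1}^{p-1}A_{tu}1\{\pi(i)>u\},
\qquad\sum_u|A_{tu}|\le V .
\]
Thus $\Gamma=AH_{p-1}^{-1}A^\top/p$. By Cauchy--Schwarz, $A^\top A\preceq D$,
where $D$ is diagonal with $D_u=V\sum_t|A_{tu}|$ and $\tr D\le V^2T$. Therefore
\[
\det(I+\Gamma/\delta^2)\le p^{-1}\det\big(H_{p-1}+D/(p\delta^2)\big)=y_p ,
\]
where $y_0=0$, $y_1=1/p$ and $y_{u+1}=(2+D_u/(p\delta^2))y_u-y_{u-1}$. With
$z_u=p(y_{u+1}-y_u)$, the recursion reads
\[
y_{u+1}=y_u+z_u/p,\qquad z_u=z_{u-1}+D_uy_u/\delta^2 .
\]
So the vector $(\tau y,z)$ starts at $(0,1)$ and undergoes a sequence of
shears. There are $p$ with parameter $\tau/p$, and one with parameter
$D_u/(\tau\delta^2)$ for each $u$. The parameters sum to at most $2\tau$. A
shear with parameter $x\ge0$ has norm $x/2+\sqrt{1+x^2/4}\le\exp(x/2)$. Hence
$\tau y_p\le\exp(\tau)$, as required.

{\bf Lower bound in (a).} Use each of the vectors
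$a+V1\{i>jp/(T+1)\}$, $j=1,\dots,T$, once as $\beta_t$, with $X_t=1$. Up to the
order of the dates, the limit of $\Gamma$ is $V^2H_T^{-1}/(T+1)$. Define
$\alpha>0$ by $2\cosh\alpha=2+V^2/((T+1)\delta^2)$. Then \eqref{eq:det} equals
\[
\log\frac{\sinh((T+1)\alpha)}{(T+1)\sinh\alpha}=(1+o(1))\,\tau .
\]
Schedule first those $j$ that are multiples of $\lceil T^{2/3}\rceil$. These
dates contribute $O(T^{1/3})$ to \eqref{eq:det}. At a later date, predict
$\xi_t$ by averaging the $\lfloor T^{1/6}\rfloor$ initial observations whose
$j$ is nearest to the current one. This shows $v_t\le CT^{-1/6}$. So
$v_t/(1+v_t)=(1-o(1))\log(1+v_t)$ uniformly over the later dates, and
\eqref{eq:kalman} is at least $(1-o(1))\delta^2\tau$.

{\bf Part (b).} Let $\eps>0$ and $n=\lceil\eps^{-1/3}\rceil$. Divide the dates
into epochs of length $n^2$. Give each asset a band $j\in\{1,\dots,n\}$ and one
bit for each epoch, with all combinations equally frequent as $p\to\infty$. Let
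$c_t$ cycle through $1,\dots,n$, take $X_t=1$, and give the asset the beta
\[
a+V1\{j>c_t\}+V1\{j=c_t\}\cdot(\text{current bit}).
\]
Rank the assets by band and then by current bit. Each change of epoch reverses
at most $(1+o(1))p^2/(2n)$ pairs, so $\eps(\beta)\le n^{-3}\le\eps$ for large
$p$.

The beta is a function of the band plus the term
$V1\{j=c_t\}(\text{current bit}-\frac12)$. This term has variance $V^2/(4n)$ and
appears on at most $n$ dates. It is uncorrelated with all functions of the
band, and with the corresponding terms for other bands or epochs. In the
Gaussian model of \eqref{eq:kalman}, conditioning also on all those other
components can only lower the variance. Each summand is therefore at least
$(4n/V^2+n/\delta^2)^{-1}\ge c\eps^{1/3}$. \qed

\section{Supplemental Proofs}\label{sec:supp}

\subsection{Proof of Proposition \ref{P:cover}}

Fix the integer $N=\eps Tp^2$, where $\eps=\eps(\beta)$, and put
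\[
m=\big\lceil p\max(1/T,\sqrt\eps,p^{-2/3})\big\rceil .
\]
Then
\begin{equation}\label{eq:m}
p\le m^3,\qquad\lceil p/m\rceil\le T,\qquad Tm\le2pQ,\qquad N/m\le pQ .
\end{equation}
Let $\pi_t$ be rankings attaining $\eps$, and write
$S_u(\pi)=\{i:\pi(i)\le u\}$. We follow $\pi_t$ with a permutation $\rho$ that
is repaired only when it is badly wrong.

{\bf The repairs.} Start with the $\rho$ that sorts the assets by
$\lceil\pi_1(i)/m\rceil$ and breaks ties by index. There are at most $T^p$
possibilities, and $\inv(\rho,\pi_1)\le pm/2$.

At date $t$, suppose that $|S_u(\pi_t)\setminus S_u(\rho)|\ge m$ for some $u$.
Replace $\rho$ by the permutation that lists $S=S_u(\pi_t)$ first and its
complement second, each in the order of $\rho$. The {\em size} $k$ of this
repair is the number of pairs $i\in S$, $j\notin S$ with $\rho(j)<\rho(i)$. We
have $k\ge m^2$, since $S\setminus S_u(\rho)$ and $S_u(\rho)\setminus S$ each
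have at least $m$ elements. Exactly these $k$ pairs change order, and all of
them come to agree with $\pi_t$. So $\inv(\rho,\pi_t)$ falls by $k$.

Repeat until no such $u$ remains, and call the result $\rho_t$. By the triangle
inequality for $\inv$, the sizes of all repairs at all dates sum to at most
$N+pm/2$.

{\bf Counting the repairs.} Given $\rho$ and $u$, list the members of $S$ in the
order of $\rho$, and record for each the number of non-members before it. This
non-decreasing sequence has sum $k$ and determines $S$. The integer $k$ has at
most $\exp(3\sqrt k)$ partitions \cite[Theorem 14.5]{Apo}. As $\sqrt k\le k/m$,
at most $p\exp(3k/m)$ repairs of size $k$ are possible from a given $\rho$.

Give a repair of size $k$ the weight $\exp(-8k/m)$, and multiply weights along
sequences. The repairs possible from a given $\rho$ have total weight at most
\[
p\sum_{k\ge m^2}\exp(-5k/m)\le m^3(1+m)\exp(-5m)\le\tfrac12 .
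\]
The finite sequences of repairs on one date, including the empty one, thus have
total weight at most $2$. The histories over $T$ dates have total weight at
most $2^T$. Each history that actually occurs has weight at least
$\exp(-8N/m-4p)$. By \eqref{eq:m}, the logarithm of the number of possible
sequences $(\rho_1,\dots,\rho_T)$ is at most
\[
p\log T+T\log2+8N/m+4p\le p\log T+CpQ .
\]

{\bf The arrays.} Write $\theta_t=f_t\circ\pi_t$, where $f_t$ is monotone with
values in $[-M,M]$ and oscillation at most $V$. For each $u$, the sets
$S_u(\pi_t)$ and $S_u(\rho_t)$ differ in fewer than $2m$ elements. Hence
\[
\|f_t\circ\pi_t-f_t\circ\rho_t\|^2\le
V\sum_u|f_t(u+1)-f_t(u)|\cdot2m\le2V^2m .
\]
Under any probability measure, the monotone functions with values in $[-M,M]$
have $L^2$ metric entropy at most $C/x$ at radius $x$
\cite[Theorem 2.7.5]{VW}. Take $x=p^{-1/3}$. We get a list of at most
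$\exp(Cp^{1/3})$ functions with values in $[-M,M]$, which for each $t$ contains
an $\tilde f_t$ with $\sum_u(\tilde f_t(u)-f_t(u))^2\le p^{1/3}$.

Put $g_t=\tilde f_t\circ\rho_t$. Then $\|g-\theta\|^2\le CTm\le CpQ$. For the
given $N$, the logarithm of the number of such arrays is at most
$p\log T+CpQ$. Let $\nu$ choose $N$ uniformly from $\{0,\dots,Tp^2\}$, and then
choose uniformly among these arrays. The additional cost is
$\log(Tp^2+1)\le CpQ$. \qed

\subsection{Proof of Lemma \ref{L:spread}}

Let $\Phi(u)=\sqrt{u(1-u)+K^{-2}}-K^{-1}$. Then $\Phi(0)=\Phi(1)=0$,
$\Phi'=-\zeta$ and $\Phi(u)\ge\sqrt{u(1-u)}-K^{-1}$. For almost every $x$,
\[
\xi(x)=\int\big(1\{x>u\}-(1-u)\big)\,d\xi(u).
\]
Minkowski's inequality gives $\bar s\le\int\sqrt{u(1-u)}\,d\xi(u)$. Integrating
by parts,
\[
\int\xi\zeta=\int\Phi\,d\xi\ge\bar s-2M/K .
\]
Also
\[
\int\zeta^2\le2\int_0^{1/2}\frac{du}{4(u/2+K^{-2})}=\log(1+K^2/4)\le\Lambda .
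\]
Expanding the square,
\[
\int\Big(\xi-\frac{s\zeta}\Lambda\Big)^2
\le\bar s^2-\frac{2s\bar s}\Lambda+\frac{s^2}\Lambda+\frac{4sM}{K\Lambda}
=\Big(1-\frac1\Lambda\Big)\bar s^2+\frac{(s-\bar s)^2}\Lambda
+\frac{4sM}{K\Lambda}.
\]
The claim follows from $\Lambda>1$ and $s\le M$. \qed

\subsection{Two Lemmas}

\begin{proof}[Proof of Lemma \ref{L:update}]
We have $\sum_l\omega_lx_l=0$. Since $\bE(y-\bar g)^2\le B^2$, we also have
$\bE x_l^2\le\lambda^2B^2d_l^2$. Jensen's inequality gives
$\bE\log\sum_l\omega_lF_l\le0$.

For all real $x$, $\log(1+x+x^2)\ge x-x^2$. For $x\ge-1/2$ this follows from
$\log(1+x)\ge x-x^2$. For $x<-1/2$ it follows from $1+x+x^2\ge3/4$. Subtracting
a number $z\in[0,1/36]$ from a quantity that is at least $3/4$ lowers its
logarithm by at most $2z$. Hence
\[
\bE\log F_k\ge\lambda d_k(\vartheta-\bar g)-3\lambda^2B^2d_k^2
=\frac\lambda2\big[(\bar g-\vartheta)^2-(g_k-\vartheta)^2\big].
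\]
The second assertion holds because $1/2\le F_l\le C(1+y^2)$ for all $l$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:gauss}]
By scaling take $\delta=1$. For $0\le s\le1$, let $Y_t(s)$ be $sR_t$ plus an
independent Brownian bridge in $\bR^p$. Then $Y_t$ is a Brownian motion with
drift $\theta_t$. Observe these paths one after another. Let $m_t(s)$ be the
posterior mean of $g_t$ at time $s$ of date $t$, computed as if the drifts had
prior $\nu$. Put $\Psi(g)=(g,R)-\|g\|^2/2$. It\^o's formula gives
\[
\log\sum_g\nu(g)\exp\Psi(g)
=\sum_t\Big(\int_0^1(m_t,dY_t)-\frac12\int_0^1\|m_t\|^2ds\Big).
\]
The right side has mean
$\frac12\|\theta\|^2-\frac12\sum_t\bE\int_0^1\|m_t-\theta_t\|^2ds$. For each
$g$, the left side has mean at least
$\log\nu(g)+\frac12\|\theta\|^2-\frac12\|g-\theta\|^2$. Let $\hat\theta_t$ be
the average of $m_t(s)$ over $s$ and over the bridges. It depends only on
$R_1,\dots,R_t$, and Jensen's inequality gives the result.
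\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AKMU} A. Anagnostopoulos, R. Kumar, M. Mahdian and E. Upfal (2011).
Sorting and selection on dynamic data. {\it Theoret. Comput. Sci.} 412.
\bibitem{Apo} T. Apostol (1976). {\it Introduction to Analytic Number Theory}.
Springer.
\bibitem{Aud} J.-Y. Audibert (2009). Fast learning rates in statistical
inference through aggregation. {\it Ann. Statist.} 37.
\bibitem{Cat} O. Catoni (2012). Challenging the empirical mean and empirical
variance: a deviation study. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 48.
\bibitem{DGVW} L. D\"umbgen, S. van de Geer, M. Veraar and J. Wellner (2010).
Nemirovski's inequalities revisited. {\it Amer. Math. Monthly} 117.
\bibitem{Dun} T. Duncan (1970). On the calculation of mutual information.
{\it SIAM J. Appl. Math.} 19.
\bibitem{FMR} N. Flammarion, C. Mao and P. Rigollet (2019). Optimal rates of
statistical seriation. {\it Bernoulli} 25. arXiv:1607.02435.
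\bibitem{FP} A. Frazzini and L. Pedersen (2014). Betting against beta.
{\it J. Financial Economics} 111.
\bibitem{GL} R. Gill and B. Levit (1995). Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} 1.
\bibitem{GoK} L. Goldberg and A. Kercheval (2023). James--Stein for the leading
eigenvector. {\it Proc. Natl. Acad. Sci. USA} 120.
\bibitem{GPS} L. Goldberg, A. Papanicolaou and A. Shkolnik (2022). The
dispersion bias. {\it SIAM J. Financial Math.} 13.
\bibitem{GK} H. Gurdogan and A. Kercheval (2021). Multi anchor point shrinkage
for the sample covariance matrix (extended version). arXiv:2109.00148.
\bibitem{GS} H. Gurdogan and A. Shkolnik (2024). The quadratic optimization
bias of large covariance matrices. arXiv:2410.03053.
\bibitem{HW} M. Herbster and M. Warmuth (1998). Tracking the best expert.
{\it Machine Learning} 32. (The uniform mixing in our update step, and its
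accounting in Step 5 of the proof of Theorem \ref{T2}, are their fixed-share
method.)
\bibitem{PCV} E. Pilliat, A. Carpentier and N. Verzelen (2023). Optimal rates
for ranking a permuted isotonic matrix in polynomial time. arXiv:2310.01133.
\bibitem{RW} P. Rigollet and J. Weed (2019). Uncoupled isotonic regression via
minimum Wasserstein deconvolution. {\it Inf. Inference} 8.
\bibitem{SHJ} G. Seong, S. Hong and S. Jung (2026). Augmented James--Stein
estimation for leading eigenvectors and eigenspaces in high dimensions.
arXiv:2609.34315.
\bibitem{SW} L. Su and X. Wang (2017). On time-varying factor models:
estimation and testing. {\it J. Econometrics} 198.
\bibitem{VW} A. van der Vaart and J. Wellner (1996). {\it Weak Convergence and
Empirical Processes}. Springer.
\bibitem{Wei} T. Weissman (2010). The relationship between causal and noncausal
mismatched estimation in continuous-time AWGN channels. {\it IEEE Trans.
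Inform. Theory} 56.
\bibitem{YB} Y. Yang and A. Barron (1999). Information-theoretic determination
of minimax rates of convergence. {\it Ann. Statist.} 27.
\bibitem{YJ} D. Yoon and S. Jung (2024). Adaptive reference-guided estimation
of principal component subspace in high dimensions. arXiv:2411.15899.
\end{thebibliography}

\end{document}
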